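# Row-plus-Column Decomposition Is Rate-Optimal among Composite Multi-Task Penalties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-task feature learning uses a large catalogue of penalties, obtained by adding norms or by splitting the weight matrix into separately penalized components. We determine how much this catalogue can gain from sparsity. Call a penalty *composite* if it is built, by monotone combinations and decompositions, from submodular, mixed and spectral norms that treat all tasks alike and all features alike. For every sparsity pattern $\mathcal E$ we give a quantity $H(\mathcal E)$, explicit in the row and column counts, with two properties. First, a single polynomial-time penalty has squared prediction error $O(\sigma^2H(\mathcal E))$ on every matrix supported on $\mathcal E$. It splits the matrix into a row component and a column component, and it needs to know only the noise level $\sigma$. Second, some matrix supported on $\mathcal E$ forces an error of this order on all composite penalties at once, even if the penalty is chosen in hindsight. Both results hold for Gaussian noise and well-conditioned designs. They extend to Gaussian designs whose per-task sample size exceeds the largest per-task sparsity by logarithmic factors; there the lower bound concerns estimates with bounded weight error. As a consequence, there are clustered sparsity patterns on which every composite penalty misses the minimax rate by a full logarithmic factor.

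**Keywords:** Multi-task learning, matrix decomposition, submodular norms, lower bounds

## 1. INTRODUCTION

In multi-task regression, the weight vectors of the tasks form the columns of a matrix $W$. The sparsity pattern of $W$ records which tasks share which features. The usual way to exploit a pattern is to design a penalty for it. The group Lasso serves tasks with one common support [16]. The sparse group Lasso [5] and the dirty model [12] serve partly overlapping supports. Other formulations use spectral terms or shrink the tasks towards each other [6, 7, 8, 11]. The robust multi-task feature learning method (rMTFL) of Gong, Ye and Zhang [9] writes $W=P+Q$ and penalizes the rows of $P$ and the columns of $Q$, to capture shared features and outlier tasks together.

These penalties have mostly been analyzed one at a time, each on the pattern it was designed for. This leaves two questions. Given a pattern, what is the smallest error that any such construction can guarantee? Does each new pattern need a new penalty?

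We answer both questions up to absolute constants. The row-plus-column decomposition, introduced for one particular pattern, is sufficient for all of them once its two norms are suitably refined. Our contributions, for the squared loss with Gaussian noise and the designs of Assumption 1, are as follows.

(1) We construct a row-plus-column penalty with error $O(\sigma^2H(\mathcal E))$ on every pattern $\mathcal E$. It is not tuned to $\mathcal E$, and no incoherence between its components is needed.

(2) We prove a matching worst-case lower bound on every pattern, simultaneously for all composite penalties. The bound does not depend on the number of components or on the depth of the construction.

(3) We show that composite penalties attain the minimax rate for shared features with outlier tasks, but can miss it by a logarithmic factor when unknown clusters of tasks have their own features.

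**Organization:** Section 2 defines the penalty and the comparison class, and Section 3 treats computation. Section 4 states the bounds. Section 5 discusses earlier work, Section 6 gives examples, and Section 7 concludes. The bounds are proved in the Appendix.

**Notations:** There are $d\ge2$ features and $m\ge2$ tasks, and $L=\log(dm)$. Rows and columns of $W\in\mathbb R^{d\times m}$ are $\mathbf w^j$ and $\mathbf w_i$. A *pattern* $\mathcal A$ is a set of positions $u=(j,i)$. It has $a_j(\mathcal A)$ positions in row $j$ and $b_i(\mathcal A)$ in column $i$, and it meets $r(\mathcal A)$ rows and $q(\mathcal A)$ columns. The matrix $W_{\mathcal A}$ equals $W$ on $\mathcal A$ and zero elsewhere, and $\mathbf 1_{\mathcal A}$ is the indicator matrix. We write $\|\cdot\|_F$, $\|\cdot\|_1$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, entrywise $\ell_1$, trace and operator norms. The letters $C,c$ denote positive absolute constants that may change from line to line.

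## 2. THE PROPOSED FORMULATION

Task $i$ has a data matrix $X_i\in\mathbb R^{d\times n}$ and responses $\mathbf y_i\in\mathbb R^n$. Let $\mathbf y$ stack the $\mathbf y_i$, and let $\mathcal X(W)$ stack the vectors $X_i^T\mathbf w_i$.

### 2.1 The Row-plus-Column Penalty

Let $\varphi_p(k)=k\log(ep/k)$, with $\varphi_p(0)=0$. On $[0,p]$ this function is concave and increasing. It satisfies $\varphi_p(k)\ge k$ and $\binom pk\le e^{\varphi_p(k)}$. The costs of describing a pattern by rows and by columns are

$$F_1(\mathcal A)=\varphi_d(r(\mathcal A))+\sum_j\varphi_m(a_j(\mathcal A)),\qquad F_2(\mathcal A)=\varphi_m(q(\mathcal A))+\sum_i\varphi_d(b_i(\mathcal A)).\tag{1}$$

Both are nondecreasing and submodular. Following [19], define for $k=1,2$

$$\mathcal B_k=\{G:\ \|G_{\mathcal A}\|_F^2\le F_k(\mathcal A)\text{ for all }\mathcal A\},\qquad \Omega_k(W)=\max_{G\in\mathcal B_k}\langle G,W\rangle .$$

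Our penalty and estimator are

$$\Omega_\star(W)=\min_{P+Q=W}\big(\Omega_1(P)+\Omega_2(Q)\big)=\max_{G\in\mathcal B_1\cap\mathcal B_2}\langle G,W\rangle,\tag{2}$$

$$\hat W\in\arg\min_W\ \tfrac12\|\mathbf y-\mathcal X(W)\|^2+12\,\sigma\,\Omega_\star(W),\tag{3}$$

where $\sigma>0$ is the noise level. Replacing $F_1$ and $F_2$ by multiples of $r(\mathcal A)$ and $q(\mathcal A)$ gives the rMTFL penalty.

### 2.2 Composite Penalties

A *basic norm* on $\mathbb R^{d\times m}$ is a norm of one of three types.

- **(N1) Submodular norms.** $N(W)$ depends only on the absolute values of the entries and is invariant under permutations of rows and of columns. Moreover, $\mathcal A\mapsto N(W_{\mathcal A})$ is submodular for every $W$. This covers every overlapping group Lasso whose weighted family of groups is permutation invariant, however many groups it has.
- **(N2) Mixed norms.** $N(W)=\alpha(\beta(\mathbf w^1),\dots,\beta(\mathbf w^d))$, where $\alpha,\beta$ are norms invariant under permutations and sign changes. The same construction on columns is also allowed.
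- **(N3) Spectral norms.** These are the unitarily invariant norms. We also include the factorization max norm $\gamma_2$.

Let $\Pi=I-\mathbf 1\mathbf 1^T/m$, so that $W\Pi$ subtracts the average task. An *elementary penalty* is a seminorm $\omega$ with $\omega_0\le\omega\le2\omega_0$, where $\omega_0(W)$ is $N(W)$, $N(W\Pi)$ or $N(W-W\Pi)$ for a basic norm $N$.

**DEFINITION 1.** *The composite penalties form the smallest class of $[0,\infty]$-valued functions that contains the elementary penalties and is closed under:*

- *combination, $\psi(\Omega^{(1)},\dots,\Omega^{(k)})$, for any coordinatewise nondecreasing $\psi$;*
- *decomposition, $W\mapsto\inf_{P+Q=W}(\Omega(P)+\Omega'(Q))$;*
- *pointwise limits.*

*A composite estimate is any local minimizer, with finite value, of $\frac12\|\mathbf y-\mathcal X(W)\|^2+\Omega(W)$ for some composite $\Omega$.*

Tuning parameters and norm constraints are absorbed into $\psi$. The class contains the Lasso, the group, sparse group and exclusive Lasso, their sorted versions, and the trace norm. It contains the decompositions of [6, 7, 9, 12], the mean and cluster penalties of [8, 11], and pairwise fusion with equal weights. The definition does not extend to penalties built on side information such as a given task graph, to entrywise nonconvex penalties, or to general atomic norms such as that of [24].

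## 3. OPTIMIZATION ALGORITHM

**THEOREM 1.** *The penalty $\Omega_\star$ is composite. Problem (3) can be solved to accuracy $\varepsilon$ in objective value in time polynomial in the input size and $\log(1/\varepsilon)$.*

PROOF. For nondecreasing submodular $F_k$, the variational formula of [19] reads

$$\Omega_k(W)=\inf_{\eta>0}J(W,\eta),\qquad 2J(W,\eta)=\sum_u\frac{W_u^2}{\eta_u}+\int_0^\infty F_k(\{u:\eta_u>x\})\,dx .$$

Comparing the sums entry by entry and the integrals level by level gives

$$J(W_{\mathcal A\cup\mathcal A'},\eta\vee\eta')+J(W_{\mathcal A\cap\mathcal A'},\eta\wedge\eta')\le J(W_{\mathcal A},\eta)+J(W_{\mathcal A'},\eta').$$

So $\Omega_1$ and $\Omega_2$ are of type (N1), and $\Omega_\star$ is composite.

To test whether $G\in\mathcal B_1$, we maximize $\|G_{\mathcal A}\|_F^2-F_1(\mathcal A)$. Sort each row, and let $v_j$ be the maximum over $a\ge1$ of the sum of its $a$ largest squared entries minus $\varphi_m(a)$. Then maximize over $r$ the sum of the $r$ largest $v_j$ minus $\varphi_d(r)$. This finds a violated constraint, if there is one, in $O(dmL)$ operations. The same applies to $\mathcal B_2$. The set $\mathcal B_1\cap\mathcal B_2$ lies between the Euclidean balls of radii $1$ and $\sqrt{2dm}$. The ellipsoid method [10] therefore evaluates $\Omega_\star$ and solves (3) in polynomial time. □

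## 4. THEORETICAL ANALYSIS

### 4.1 Basic Assumption

The responses follow $\mathbf y_i=X_i^T\mathbf w_i^\star+\sigma\boldsymbol\delta_i$, with independent standard Gaussian vectors $\boldsymbol\delta_i$. The matrix $W^\star$ vanishes outside a nonempty pattern $\mathcal E$. From now on $a_j,b_i,r,q$ refer to $\mathcal E$, and $s=\max_ib_i$.

**ASSUMPTION 1.** *One of the following holds.*

*(A) The designs are fixed, and $\frac14I\preceq X_iX_i^T\preceq4I$ for all $i$.*

*(B) The designs have independent Gaussian entries of mean $0$ and variance $1/n$, independent of the noise, and $n\ge C_0(s+L)L^2$ for a sufficiently large absolute constant $C_0$.*

Case (B) allows $n\ll d$. Put $p_0=0$ in case (A) and $p_0=C/(dm)$ in case (B).

### 4.2 Theoretical Bounds

For $u=(j,i)\in\mathcal E$, let $\rho_u=\max(a_j/m,\ b_i/d)$ be the density of the fuller of the two lines through $u$. Define

$$H(\mathcal E)=r\log\frac{ed}r+q\log\frac{em}q+\sum_{u\in\mathcal E}\log\frac e{\rho_u}.\tag{4}$$

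We write $H$ for $H(\mathcal E)$ and $H_0$ for the last sum.

**THEOREM 2.** *Under Assumption 1, for every $W^\star$ supported on $\mathcal E$ and every $t\ge0$, with probability at least $1-4e^{-t}-p_0$,*

$$\|\mathcal X(\hat W-W^\star)\|^2\le C\sigma^2(H+t).$$

*On the same event, $\|\hat W-W^\star\|_F$ is at most $C\sigma\sqrt{H+t}$ in case (A) and at most $C\sigma(H+t)$ in case (B).*

**THEOREM 3.** *Under Assumption 1, for every $B<\infty$ there is a matrix $W^\star$ supported on $\mathcal E$ with the following property. With probability at least $1-e^{-cH}-p_0$, every composite estimate $\tilde W$ satisfies*

$$\|\mathcal X(\tilde W-W^\star)\|^2\ge c\sigma^2H\qquad\text{or}\qquad\|\tilde W-W^\star\|_F>B .$$

The matrix and the event are the same for all penalties. The bound therefore survives cross-validation, and even an oracle that picks the penalty after seeing the data and $W^\star$. In case (A) the two errors are comparable, so taking $B=\sigma\sqrt H$ gives the following.

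**COROLLARY 1.** *In case (A), let $\tilde W$ be a composite estimate selected by any measurable rule. For every nonempty pattern $\mathcal E$, with suprema over $W^\star$ supported on $\mathcal E$,*

$$\sup\ \mathbb E\|\hat W-W^\star\|_F^2\le C\sigma^2H(\mathcal E),\qquad \sup\ \mathbb E\|\tilde W-W^\star\|_F^2\ge c\sigma^2H(\mathcal E).$$

To prove Theorem 3, we construct a *linear* map that moves the mass of $W^\star$ onto large noise entries and increases no elementary penalty. Linearity makes this property survive decompositions. The main step is Lemma 4. It shows, by cloning rows and columns, that a symmetric submodular norm can make entries cheap only through the density of their rows or columns.

## 5. RELATED WORK

Our results differ from earlier ones in four respects.

(1) *Decompositions.* General bounds for decomposed models use spikiness or incoherence conditions between the components [1, 28]. Rows and columns always intersect, which obstructs this approach. In particular, Assumption 1 of [9] fails whenever there is both a shared feature and an outlier task: perturbing $P$ and $Q$ by opposite amounts at their common entry makes both restricted eigenvalues zero. Our proof needs no such condition. In case (A) it also applies verbatim to the larger costs $(m+\log ed)\,r(\mathcal A)$ and $(d+\log em)\,q(\mathcal A)$. So rMTFL itself, tuned in this way, has expected squared error $O(\sigma^2[r_0(m+\log d)+q_0(d+\log m)])$ with $r_0$ shared features and $q_0$ outlier tasks.

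(2) *Optimal rates for particular patterns.* These are known for entrywise sparsity [3], group sparsity [16], and double sparsity [5, 15]. Theorem 2 treats all patterns with one penalty. The norms $\Omega_k$ come from the submodular framework of [2, 19], and type (N1) is close to the submodular norms of [22]. The logarithmic costs are those behind SLOPE [3]. Bounding the error through a subgradient near the noise is standard [20].

(3) *Limits of combining norms.* The closest lower bounds are those of Oymak et al. [21], Mu et al. [18] and Kliesch et al. [13], which concern combinations of a given list of norms. When the list contains $\ell_1$, the bound of [21] over all combinations is at most of order $|\mathcal E|$. It therefore cannot detect the logarithmic factors that separate multi-task from single-task rates. Theorem 3 covers arbitrarily nested decompositions and is tight on every pattern. Its use of linear maps that contract many norms at once is borrowed from interpolation theory [4]. Traonmilin et al. [26] study optimal regularizers for a different criterion, based on restricted isometry constants.

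(4) *Other kinds of structure.* Our bounds concern the worst matrix with a given support. A penalty can do better when the values are also structured, for example of low rank [7] or equal across most tasks [14]. Learning with contaminated tasks [25] is also a different problem.

## 6. EXAMPLES

Eq. (4) and Lemma 1 give the following rates.

| Pattern | Order of $H$ |
|---|---|
| $r_0$ features shared by all tasks | $r_0m+r_0\log(ed/r_0)$ |
| $r_0\ge1$ shared features and $q_0\ge1$ outlier tasks | $r_0m+q_0d$ |
| $r_0$ shared features and $k$ further entries | at most $r_0m+r_0\log(ed/r_0)+k\log(edm/k)$ |
| $r_0$ features, each used by $a$ tasks | at most $r_0a\log(em/a)+r_0\log(ed/r_0)$ |
| $k$ equal clusters of tasks with disjoint sets of $r_0$ features | $r_0m\log(ek)+kr_0\log(ed/(kr_0))$ |

Consider case (A). In the second line, $H$ has the order of $|\mathcal E|$. The estimator (3) is then minimax, and within a constant of an oracle that knows the shared features and the outlier tasks.

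The last line behaves differently. Take $d=m=k^2$ and $r_0=k$. This pattern has $k^3$ entries and at most $k^{2k^2}$ relabelings. By the usual union bound, least squares over all relabelings has expected squared error $O(\sigma^2k^3)$. By Corollary 1, every composite estimate has worst-case error at least $c\sigma^2k^3\log k$, which is the order achieved by the Lasso. So composite penalties gain at most a constant factor from this cluster structure.

## 7. CONCLUSIONS

For the designs considered, the best worst-case error of composite penalties on any sparsity pattern is given by Eq. (4), and one row-plus-column penalty attains it. Improving the order requires leaving the class. We have not optimized the constants. For Gaussian designs with $n\ll d$ the matching bounds concern prediction error, and the exact order of the weight error remains open.

## 8. REFERENCES

[1] A. Agarwal, S. Negahban, and M. Wainwright. Noisy matrix decomposition via convex relaxation. *Ann. Statist.*, 40, 2012.

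[2] F. Bach. Structured sparsity-inducing norms through submodular functions. *NIPS*, 2010.

[3] P. Bellec, G. Lecué, and A. Tsybakov. Slope meets Lasso. *Ann. Statist.*, 46, 2018.

[4] J. Bergh and J. Löfström. *Interpolation Spaces*. Springer, 1976.

[5] T. Cai, A. Zhang, and Y. Zhou. Sparse group Lasso: Optimal sample complexity, convergence rate, and statistical inference. *IEEE Trans. Inform. Theory*, 68, 2022.

[6] J. Chen, J. Liu, and J. Ye. Learning incoherent sparse and low-rank patterns from multiple tasks. *KDD*, 2010.

[7] J. Chen, J. Zhou, and J. Ye. Integrating low-rank and group-sparse structures for robust multi-task learning. *KDD*, 2011.

[8] T. Evgeniou and M. Pontil. Regularized multi-task learning. *KDD*, 2004.

[9] P. Gong, J. Ye, and C. Zhang. Robust multi-task feature learning. *KDD*, 2012.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

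[11] L. Jacob, F. Bach, and J.-P. Vert. Clustered multi-task learning: A convex formulation. *NIPS*, 2008.

[12] A. Jalali, P. Ravikumar, S. Sanghavi, and C. Ruan. A dirty model for multi-task learning. *NIPS*, 2010.

[13] M. Kliesch, S. Szarek, and P. Jung. Simultaneous structures in convex signal recovery. arXiv:1904.07893, 2019.

[14] X. Li and Z. Li. Multitask regression with pairwise fusion. arXiv:2609.27280, 2026.

[15] Z. Li, Y. Zhang, and J. Yin. Sharp minimax optimality of LASSO and SLOPE under double sparsity assumption. Preprint, 2023.

[16] K. Lounici, M. Pontil, S. van de Geer, and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, 39, 2011.

[17] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 182, 2015.

[18] C. Mu, B. Huang, J. Wright, and D. Goldfarb. Square deal: Lower bounds and improved relaxations for tensor recovery. *ICML*, 2014.

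[19] G. Obozinski and F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.

[20] S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, 16, 2016.

[21] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory*, 61, 2015.

[22] K. Patton, M. Russo, and S. Singla. Submodular norms with applications to online facility location and stochastic probing. *APPROX*, 2023.

[23] G. Raskutti, M. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 11, 2010.

[24] E. Richard, G. Obozinski, and J.-P. Vert. Tight convex relaxations for sparse matrix factorization. *NIPS*, 2014.

[25] Y. Tian, M. Li, and M. Avella Medina. Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.

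[26] Y. Traonmilin, R. Gribonval, and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.

[27] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[28] E. Yang and P. Ravikumar. Dirty statistical models. *NIPS*, 2013.

## APPENDIX

Besides Gaussian concentration, we use three published results.

- **(R1)** [17] The biadjacency matrix of a bipartite graph of maximum degree $D$ has a $\pm1$ signing of operator norm at most $2\sqrt D$.
- **(R2)** [27] A $d\times m$ matrix with independent symmetric entries in $[-1,1]$ has expected operator norm at most $C_2\sqrt{\max(d,m)}$, for an absolute constant $C_2$.
- **(R3)** [23] In case (B), for each $i$, with probability at least $1-Ce^{-cn}$, every $\mathbf v$ satisfies $\|X_i^T\mathbf v\|\ge\frac14\|\mathbf v\|-9\sqrt{\log d/n}\,\|\mathbf v\|_1$.

Let $\Gamma=[X_1\boldsymbol\delta_1,\dots,X_m\boldsymbol\delta_m]$. In case (B), its $i$-th column is $\|\boldsymbol\delta_i\|\mathbf z_i/\sqrt n$, where $Z$ is a standard Gaussian matrix independent of $\boldsymbol\delta$. With probability at least $1-C/(dm)$,

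$$n/4\le\|\boldsymbol\delta_i\|^2\le4n\ \text{ for all }i,\qquad\max_u|Z_u|\le2\sqrt L.\tag{5}$$

Lemmas 1–3 are used for the upper bound, and Lemmas 4 and 5 for the lower bound.

**LEMMA 1.** *The minimum of $F_1(\mathcal E_1)+F_2(\mathcal E_2)$ over partitions $\mathcal E=\mathcal E_1\cup\mathcal E_2$ lies between $H/3$ and $2H$.*

PROOF. Write $a_j'=a_j(\mathcal E_1)$. Then

$$\varphi_m(a'_j)=a_j'\log(em/a_j)+a_j'\log(a_j/a_j'),$$

and the last term lies in $[0,a_j/e]$. The same holds for the columns of $\mathcal E_2$. Putting $(j,i)$ in $\mathcal E_1$ exactly when $a_j/m\ge b_i/d$ gives a cost of at most $H+2|\mathcal E|/e\le2H$.

The same identity shows that every partition costs at least $H_0$. Next, consider a nonempty row of $\mathcal E$. If it meets $\mathcal E_1$, it contributes at least $\log(ed/r)$ to $\varphi_d(r(\mathcal E_1))$. Otherwise it has an entry in $\mathcal E_2$, which contributes at least $\log(ed/r)$ to $\sum_i\varphi_d(b_i(\mathcal E_2))$. So the cost is at least $\varphi_d(r)$, and by symmetry at least $\varphi_m(q)$. □

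**LEMMA 2.** *Let $\Gamma'$ be a centered Gaussian matrix with covariance at most $4I$, and put $\Xi_u=|\Gamma'_u|+1$. With probability at least $1-4e^{-t}$,*

$$\|\Xi_{\mathcal A}\|_F^2\le66F_k(\mathcal A)+32t\quad\text{for all }\mathcal A\text{ and }k=1,2.\tag{6}$$

PROOF. We have $\mathbb E\exp(\|\Gamma'_{\mathcal A}\|_F^2/16)\le2^{|\mathcal A|/2}$. Also,

$$\sum_{a\ge1}\binom ma2^{a/2}e^{-2\varphi_m(a)}\le\sum_{a\ge1}(\sqrt2/e)^a<1.1 .$$

Summing over the set of nonempty rows gives

$$\sum_{\mathcal A}2^{|\mathcal A|/2}e^{-2F_1(\mathcal A)}\le\sum_{k\ge0}(1.1/e)^k<2,$$

and likewise for $F_2$. By Markov's inequality, with the stated probability, $\|\Gamma'_{\mathcal A}\|_F^2\le32F_k(\mathcal A)+16t$ for all $\mathcal A$ and $k$. Finally use $\Xi_u^2\le2(\Gamma'_u)^2+2$ and $|\mathcal A|\le F_k(\mathcal A)$. □

Fix a deterministic maximizer $G^0$ of $\langle G,W^\star\rangle$ over $12(\mathcal B_1\cap\mathcal B_2)$. Setting entries to zero preserves this set, so we may take $G^0$ supported on $\mathcal E$. Put $x_u=(G_u^0)^2$ on $\mathcal E$ and $x_u=\Xi_u^2$ elsewhere, and write $x(\mathcal A)=\sum_{u\in\mathcal A}x_u$. The function $x(\mathcal A)-144F_k(\mathcal A)$ is supermodular, so it has a unique largest maximizer $\mathcal T_k$. Let $\mathcal T=\mathcal E\cup\mathcal T_1\cup\mathcal T_2$.

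**LEMMA 3.** *Every $G$ with $G_{\mathcal T}=G^0$ and $|G_u|\le\Xi_u$ outside $\mathcal T$ is a subgradient of $12\Omega_\star$ at $W^\star$. If Eq. (6) holds, then*

$$\|\Xi_{\mathcal T_k}\|_F^2\le\|G^0\|_F^2+64t,\qquad\|\Xi_{\mathcal T}\|_F+\|G^0\|_F\le C\sqrt{H+t}.\tag{7}$$

PROOF. Fix $\mathcal A$ and $k$. Since $G^0\in12\mathcal B_k$, we have $\|G_{\mathcal A\cap\mathcal T_k}\|_F^2\le144F_k(\mathcal A\cap\mathcal T_k)$. Optimality of $\mathcal T_k$ and submodularity give

$$\|G_{\mathcal A\setminus\mathcal T_k}\|_F^2\le x(\mathcal A\setminus\mathcal T_k)\le144\big[F_k(\mathcal A\cup\mathcal T_k)-F_k(\mathcal T_k)\big]\le144\big[F_k(\mathcal A)-F_k(\mathcal A\cap\mathcal T_k)\big].$$

Adding the two bounds shows that $G\in12\mathcal B_k$. Also $\langle G,W^\star\rangle=12\Omega_\star(W^\star)$, so $G$ is a subgradient.

Comparing $\mathcal T_k$ with the empty set and using Eq. (6),

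$$\|G^0\|_F^2+\|\Xi_{\mathcal T_k}\|_F^2\ge x(\mathcal T_k)\ge144F_k(\mathcal T_k)\ge2\|\Xi_{\mathcal T_k}\|_F^2-64t .$$

This is the first claim of Eq. (7). The best partition in Lemma 1 gives $\|G^0\|_F^2\le288H$ and $\|\Xi_{\mathcal E}\|_F^2\le132H+64t$. The second claim follows. □

**Proof of Theorem 2:**

PROOF. Take $\Gamma'=\Gamma$ in case (A) and $\Gamma'=2Z$ in case (B). Work on the event (6), and in case (B) also on the event (5). Then $|\Gamma_u|+1\le\Xi_u$.

Let $\Delta=\hat W-W^\star$. Apply Lemma 3 with $G_u=\Gamma_u+\operatorname{sign}(\Delta_u)$ outside $\mathcal T$. Optimality of $\hat W$ and monotonicity of the subdifferential give $\|\mathcal X(\Delta)\|^2\le\sigma\langle\Gamma-G,\Delta\rangle$, that is,

$$\|\mathcal X(\Delta)\|^2+\sigma\|\Delta_{\mathcal T^c}\|_1\le\sigma\langle R,\Delta\rangle,\qquad R=\Gamma_{\mathcal T}-G^0.\tag{8}$$

By Eq. (7), $\|R\|_F\le C\sqrt{H+t}$. In case (A), $\|\Delta\|_F\le2\|\mathcal X(\Delta)\|$, and the theorem follows.

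In case (B) we may assume $t\le L$, since $4e^{-L}$ is absorbed in $p_0$. We claim that, outside a further event of probability $1/(dm)$, every column of $G^0$ and of $\Xi_{\mathcal T}$ has squared norm at most $C(s+L)L$.

*The part in $\mathcal E$.* We have $(G^0_u)^2\le144F_1(\{u\})\le CL$ and $\Xi_u^2\le25L$. So $\mathcal E$ contributes at most $CsL$ to each column.

*The part in $\mathcal T_2$.* Let $\mathcal A$ be the part of $\mathcal T_2$ in column $i$. Removing it lowers $F_2$ by at least $\varphi_d(|\mathcal A|)\ge F_2(\mathcal A)-\log(em)$. Hence $x(\mathcal A)\ge144(F_2(\mathcal A)-\log(em))$. As in Lemma 3, this yields

$$\|\Xi_{\mathcal A}\|_F^2\le\|\mathbf g_i^0\|^2+64t+144\log(em)\le CsL .$$

*The part in $\mathcal T_1$.* Let $V_u=\Xi_u^2$ on $\mathcal T_1\setminus\mathcal E$, and $V_u=0$ elsewhere. Both $F_1$ and the law of $Z$ are invariant under permuting, within each row, the positions outside $\mathcal E$. So applying independent uniform permutations of this kind does not change the law of $V$.

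On our event, the entries of $V$ are at most $25L$, and by Eq. (7) their sum is at most $CmsL$. Both properties are invariant under the permutations. Fix any $V$ with these properties and permute it. Each column sum is then a sum of independent variables in $[0,25L]$. At most $2s$ rows have $a_j>m/2$, and every other row contributes in expectation at most $2/m$ times its own sum. So the column sum has mean at most $CsL$. By Chernoff's bound it exceeds $C(s+L)L$ with probability at most $e^{-2L}$. A union bound over the columns proves the claim.

Since $\Xi_u\ge1$, there is $\Lambda=C(s+L)L$ such that $b_i(\mathcal T)\le\Lambda$ and $\|\mathbf r_i\|^2\le\Lambda$ for all $i$. Let $\zeta=9\sqrt{\log d/n}$. For large $C_0$ we have $\zeta\sqrt\Lambda\le1/16$. By (R3), outside an event of probability $C/(dm)$, every column of $\Delta$ satisfies

$$\|\Delta_i\|\le8\|X_i^T\Delta_i\|+8\zeta\|(\Delta_{\mathcal T^c})_i\|_1.\tag{9}$$

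Substituting into Eq. (8) gives

$$\|\mathcal X(\Delta)\|^2+\tfrac\sigma2\|\Delta_{\mathcal T^c}\|_1\le8\sigma\|R\|_F\|\mathcal X(\Delta)\|.$$

Thus $\|\mathcal X(\Delta)\|\le8\sigma\|R\|_F$ and $\|\Delta_{\mathcal T^c}\|_1\le32\sigma\|R\|_F^2$. Eq. (9) then gives $\|\Delta\|_F\le C\sigma(H+t)$. □

**LEMMA 4.** *Let $N$ be of type (N1). For each $u\in\mathcal E$, let $\tau_u\ge\rho_u$ and let $\mathcal R_u$ be any pattern with $|\mathcal R_u|\le5\tau_udm$. Then for every $V$,*

$$\sum_{u\in\mathcal E}|V_u|\frac{N(\mathbf 1_{\mathcal R_u})}{\tau_udm}\le648\,N(V).\tag{10}$$

PROOF. The norm $N$ is nondecreasing in the absolute values of the entries. Split the rows into three sets of size at most $d/2$, and the columns into three sets of size at most $m/2$. This gives nine blocks. Replacing each $\mathcal R_u$ by its part in a suitable block loses at most a factor $9$. Treating the blocks of $V$ separately loses another factor $9$.

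It therefore suffices to prove Eq. (10) with constant $8$ when $V\ge0$ is supported on the part of $\mathcal E$ in one block $\mathcal J\times\mathcal I$. By permutation invariance, we may also assume $\mathcal R_u\subset\mathcal J^c\times\mathcal I^c$.

Order the support of $V$ arbitrarily. Let $V_{<u}$ and $V_{\le u}$ be the restrictions of $V$ to initial segments, and put

$$\mu_u=N(V_{\le u})-N(V_{<u})\ge0 .$$

Let $\alpha_j$ and $\beta_i$ be the sums of $\mu_u$ over row $j$ and over column $i$. Then $\sum_u\mu_u=\sum_j\alpha_j=\sum_i\beta_i=N(V)$.

Fix $u=(j,i)$ in the support. Form a matrix $Y$ from $V_{<u}$ as follows. Copy row $j$ of $V_{<u}$ into every row outside $\mathcal J$, and copy column $i$ of $V_{<u}$ into every column outside $\mathcal I$. The block $\mathcal J^c\times\mathcal I^c$ stays zero.

First we bound $N(Y)$. Let $V'$ be $V_{<u}$ with row $j$ set to zero. Adding one copied row to $V'$ gives a permutation of $V_{<u}$. So by submodularity, each copied row raises the norm by at most $N(V_{<u})-N(V')$. This difference is at most $\alpha_j$: if we restore the entries of row $j$ in order, each is added to a superset of its predecessors. The same argument applies to columns. Hence

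$$N(Y)\le N(V)+d\alpha_j+m\beta_i .$$

Next take $(j',i')\in\mathcal R_u$. The restriction of $Y$ to the rows $(\mathcal J\setminus\{j\})\cup\{j'\}$ and the columns $(\mathcal I\setminus\{i\})\cup\{i'\}$ is a permutation of $V_{<u}$. Inserting the value $V_u$ at $(j',i')$ turns it into a permutation of $V_{\le u}$. By submodularity, each such insertion into $Y$ raises the norm by at most $\mu_u$, also after other insertions. Therefore

$$V_uN(\mathbf 1_{\mathcal R_u})\le N(Y+V_u\mathbf 1_{\mathcal R_u})\le N(V)+d\alpha_j+m\beta_i+|\mathcal R_u|\mu_u .$$

Divide by $\tau_udm$, and use $\tau_um\ge a_j$ and $\tau_ud\ge b_i$:

$$V_u\frac{N(\mathbf 1_{\mathcal R_u})}{\tau_udm}\le\frac{N(V)}{da_j}+\frac{\alpha_j}{a_j}+\frac{\beta_i}{b_i}+5\mu_u .$$

The sum over $u$ is at most $8N(V)$. □

Let $\mathcal M$ be the set of linear maps $M$ on $\mathbb R^{d\times m}$ such that $\omega(MV)\le\omega(V)$ for all $V$ and all elementary $\omega$. This set is convex and contains the identity. It is compact, because the Frobenius norm is elementary.

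**LEMMA 5.** *There is a matrix $W$ supported on $\mathcal E$ with $\|W\|_F=1$ such that, for a standard Gaussian matrix $Z$,*

$$\mathbb E\max_{M\in\mathcal M}\langle Z,MW\rangle\ge c\sqrt H .$$

PROOF. Since $r,q\le|\mathcal E|\le H_0$, we have

$$H\le5H_0+r\log\lfloor d/r\rfloor+q\log\lfloor m/q\rfloor .$$

It suffices to find a suitable $W$ for each of the three terms.

For the second term, let $W$ have one entry $r^{-1/2}$ of $\mathcal E$ in each nonempty row. Assign to these rows disjoint sets of $\lfloor d/r\rfloor$ destination rows. Send each row to the destination at which its entry meets the largest value of $Z$. Half of any row permutation belongs to $\mathcal M$, so the expectation is at least $c\sqrt{r\log\lfloor d/r\rfloor}$. The third term is symmetric. It remains to treat $H_0$.

*Step 1: levels.* For $\ell\ge0$, put

$$\mathcal E^\ell=\{u\in\mathcal E:16^{-\ell-1}<\rho_u\le16^{-\ell}\},\qquad\tau_\ell=2^{-\ell},$$

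and discard the empty levels. Then $\tau_\ell m\ge1$ and $\tau_\ell d\ge1$. As a bipartite graph, $\mathcal E^\ell$ has maximum degree at most $16^{-\ell}\max(d,m)$. By (R1), $\mathbf 1_{\mathcal E^\ell}$ has a signing $A_\ell$ with

$$\|A_\ell\|_{\rm op}\le2\cdot4^{-\ell}\sqrt{\max(d,m)} .$$

*Step 2: large noise entries.* Choose $\nu_\ell\ge0$ with $\Pr(|Z_u|\ge\nu_\ell)=\tau_\ell$, and call $u$ *large* if $|Z_u|\ge\nu_\ell$. Let $\mathcal R_\ell$ consist of the large positions whose row has at most $5\tau_\ell m$ large positions and whose column has at most $5\tau_\ell d$. Let $S_\ell$ equal $\operatorname{sign}(Z)$ on $\mathcal R_\ell$ and zero elsewhere. Replace $S_\ell$ by zero if its operator norm exceeds $2C_2\sqrt{\max(d,m)}$.

Given a large value $Z_u$, Markov's inequality for the other entries of its row and column shows that $u\in\mathcal R_\ell$ with probability at least $1/2$. Given all the absolute values $|Z_u|$, (R2) shows that the replacement occurs with probability at most $1/2$. Hence

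$$g_\ell:=\frac{\mathbb E\langle Z,S_\ell\rangle}{\tau_\ell dm}\ge\frac14\,\mathbb E\big[\,|Z_u|\ \big|\ |Z_u|\ge\nu_\ell\big]\ge c\sqrt{\ell+1}.\tag{11}$$

*Step 3: the linear map.* Define

$$K(V)=\sum_\ell\langle A_\ell,V\rangle\frac{S_\ell}{\tau_\ell dm}.$$

We claim that $N(K(V))\le C_1N(V)$ for every basic norm, with an absolute constant $C_1$.

For type (N1), this follows from the triangle inequality and Lemma 4.

For type (N2), consider the row version; the column version is symmetric. Let $f(a)$ be $1/a$ times the $\beta$-norm of a vector with $a$ ones and all other entries zero. Averaging over permutations shows that $f$ is nonincreasing. It also shows that $f(a)\|\mathbf v\|_1\le\beta(\mathbf v)$ when $\mathbf v$ has at most $a$ nonzero entries. If $(j,i)\in\mathcal E^\ell$, then $a_j\le\tau_\ell m$, so every row of $S_\ell$ has $\beta$-norm at most $5\tau_\ell m\,f(a_j)$. Thus every row of $K(V)$ has $\beta$-norm at most

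$$\frac5d\sum_{(j,i)\in\mathcal E}f(a_j)|V_{ji}|\le\frac5d\sum_j\beta(\mathbf v^j).$$

Averaging the coordinates of a vector does not increase $\alpha$. So $N(K(V))\le5N(V)$.

For a unitarily invariant norm, let $J$ have all singular values equal to one. Then $N(S_\ell)\le\|S_\ell\|_{\rm op}N(J)$. Averaging the singular values of $V$ gives $\|V\|_*N(J)\le\min(d,m)N(V)$. Since $|\langle A_\ell,V\rangle|\le\|A_\ell\|_{\rm op}\|V\|_*$, the $\ell$-th term of $K(V)$ has norm at most

$$\frac{\|A_\ell\|_{\rm op}\|S_\ell\|_{\rm op}\min(d,m)}{\tau_\ell dm}\,N(V)\le4C_2\,2^{-\ell}N(V).$$

For the max norm, $\|V\|_*\le\sqrt{dm}\,\gamma_2(V)$ and $\gamma_2(S_\ell)\le\sqrt{\min(d,m)}$ bound the $\ell$-th term by $2^{1-\ell}\gamma_2(V)$. Summing over $\ell$ proves the claim.

*Step 4: centering.* The matrix $V-V\Pi$ is an average of column permutations of $V$, so $N(V\Pi)\le2N(V)$ for every basic norm. Put $MV=K(V\Pi)\Pi/(8C_1)$. Then

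$$(MV)\Pi=MV,\qquad N(MV)\le\tfrac14N(V\Pi)\le\tfrac12N(V).$$

So $M$ at least halves each seminorm $\omega_0$ of Section 2.2, and $M\in\mathcal M$.

*Step 5: the signal.* Let $W=\sum_\ell g_\ell A_\ell$. By Eq. (11), $\|W\|_F^2\ge cH_0$. Multiplying the columns of all the $A_\ell$ by common random signs preserves their operator norms. It makes $\|W\Pi\|_F^2$ equal to $(1-1/m)\|W\|_F^2$ on average. Fix signs for which $\|W\Pi\|_F^2\ge\frac12\|W\|_F^2$.

Changing the sign of one column of $Z$ changes the sign of that column of $S_\ell$ and nothing else. Hence $\mathbb E\langle Z,S_\ell\Pi\rangle=(1-1/m)\,\mathbb E\langle Z,S_\ell\rangle$, and

$$\mathbb E\langle Z,MW\rangle=\frac{1-1/m}{8C_1}\sum_\ell g_\ell\langle A_\ell,W\Pi\rangle=\frac{1-1/m}{8C_1}\|W\Pi\|_F^2\ge c\sqrt{H_0}\,\|W\|_F .$$

Normalizing $W$ finishes the proof. □

**Proof of Theorem 3:**

PROOF. For $M\in\mathcal M$, the property "$\Omega(MV)\le\Omega(V)$ for all $V$" is preserved by combinations and limits. It is preserved by decompositions because $V=P+Q$ implies $MV=MP+MQ$. So it holds for every composite penalty.

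Since $\mathcal M$ is convex and contains the identity, the penalty on the segment from $\tilde W$ to $M\tilde W$ never exceeds its value at $\tilde W$. Local optimality then gives, for every composite estimate and every $M\in\mathcal M$,

$$\langle\mathbf y-\mathcal X(\tilde W),\ \mathcal X(M\tilde W-\tilde W)\rangle\le0.\tag{12}$$

Take $W$ from Lemma 5 and put

$$\Phi(\Gamma)=\max_{M\in\mathcal M}\langle\Gamma,MW-W\rangle .$$

This function is convex, positively homogeneous and $2$-Lipschitz. The matrix $\Gamma$ is centered Gaussian with covariance between $I/4$ and $4I$. In case (B) this holds conditionally on any $\boldsymbol\delta$ satisfying the first part of Eq. (5). Jensen's inequality gives $\mathbb E\Phi(\Gamma)\ge\frac12\mathbb E\Phi(Z)\ge c\sqrt H$. By Gaussian concentration, there are absolute constants $c_1,c_2>0$ such that

$$\Phi(\Gamma)\ge c_1\sqrt H\quad\text{with probability at least }1-e^{-c_2H}.$$

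Choose a maximizer $M$ as a measurable function of $\Gamma$, and let $\Theta=MW-W$. Then $\|\Theta\|_F\le2$. We claim that $\|\mathcal X(\Theta)\|\le C$. This is immediate in case (A).

In case (B), split $X_i^T\boldsymbol\theta_i$ into its components orthogonal and parallel to $\boldsymbol\delta_i$. Given $(\boldsymbol\delta,\Gamma)$, the orthogonal component has squared norm distributed as $\|\boldsymbol\theta_i\|^2\chi^2_{n-1}/n$. This is at most $4\|\boldsymbol\theta_i\|^2$ for all $i$, outside an event of probability $C/(dm)$. The parallel component has length $|\langle\Gamma_i,\boldsymbol\theta_i\rangle|/\|\boldsymbol\delta_i\|$. The norm $(\sum_i\|\mathbf v_i\|_1^2)^{1/2}$ is of type (N2) and is at most $\sqrt s$ at $W$, so $\sum_i\|\boldsymbol\theta_i\|_1^2\le4s$. By Eq. (5), the squared lengths of the parallel components sum to at most $CsL/n\le C$. This proves the claim.

Finally let $W^\star=\xi W$ for a large number $\xi$. Let $\tilde W=W^\star+\Delta$ be any composite estimate with $\|\Delta\|_F\le B$. Eq. (12) reads

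$$\big\langle\sigma\boldsymbol\delta-\mathcal X(\Delta),\ \mathcal X(\xi\Theta+M\Delta-\Delta)\big\rangle\le0 .$$

Since $\langle\boldsymbol\delta,\mathcal X(\Theta)\rangle=\Phi(\Gamma)$, it follows that

$$\sigma\Phi(\Gamma)\le\|\mathcal X(\Delta)\|\,\|\mathcal X(\Theta)\|+\frac{2B\|\mathcal X\|_{\rm op}}{\xi}\big(\sigma\|\boldsymbol\delta\|+B\|\mathcal X\|_{\rm op}\big).$$

The last term does not depend on the penalty, and it tends to zero almost surely as $\xi\to\infty$. Fix $\xi$ so large that this term exceeds $\frac12c_1\sigma\sqrt H$ with probability at most $e^{-c_2H/2}-e^{-c_2H}$. Then, with probability at least $1-e^{-c_2H/2}-p_0$, every such estimate satisfies $\|\mathcal X(\Delta)\|\ge c\sigma\sqrt H$. □
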